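# Triangular Solves to Comparison-Matrix Accuracy in Polylogarithmic Depth and Almost Quadratic Work

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized parallel algorithm for dense triangular systems $Lx=b$ of order $n$. Its output satisfies $|\hat x-x|\le\varepsilon M(L)^{-1}|b|$ entrywise, where $M(L)$ is the comparison matrix. For M-matrices with $b\ge0$, this is relative error $\varepsilon$ in every entry, regardless of conditioning. For every fixed $r$, the work is $n^{2+1/r}$ up to polylogarithmic factors and the depth is polylogarithmic. These bounds count exact real operations and assume that the exponents of the data and the requested accuracy have polylogarithmically many digits. Inversion-based solvers need the work of a matrix multiplication to reach such depth. For $k$ right hand sides, under a row-wise version of the error bound, we remove the factor $\sqrt{n/k}$ from the latency of communication-avoiding triangular solves. The algorithm does not use fast matrix multiplication.

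## I. Introduction

Substitution solves a lower triangular system with $k$ right hand sides (TRSM),
$$L\cdot X=B,\qquad L\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times k},$$
using $n^2k$ operations in $n$ dependent steps. Wicky, Solomonik and Hoefler [1] shorten this chain by inverting diagonal blocks in advance. With $d$ blocks, the inversions cost $n^3/d^2$ operations, so a work-efficient solver still takes about $\sqrt{n/k}$ steps. Fast matrix multiplication improves the exponents, but polylogarithmic depth still costs as much as a matrix product.

We remove this trade-off for a standard notion of accuracy. The comparison matrix $M(L)$ has diagonal entries $|L(i,i)|$ and off-diagonal entries $-|L(i,j)|$. Higham [2] showed that triangular solvers that do not rely on algebraic cancellation share a forward error bound proportional to $M(L)^{-1}|b|$. We attain a bound of this form with any prescribed factor $\varepsilon\le1/2$.

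Suppose the nonzero entries of $L$ and $B$ have magnitudes in $[1/U,U]$, where $U\ge2$ is given. With a large absolute constant $\ell_0$, put
$$\ell=\ell_0+\lceil\log(nk)+\log\log(U/\varepsilon)\rceil^2 .$$

**Theorem 1.** *Let $L$ be nonsingular and lower triangular, let $x=L^{-1}b$, and let $1\le r\le\log n$ be an integer. A randomized algorithm in exact real arithmetic returns, with probability at least $1-2^{-\ell/2}$, a vector $\hat x$ with*
$$|\hat x-x|\le\varepsilon\,M(L)^{-1}|b|. \tag{1}$$
*Its work is $n^{2+1/r}\ell^{O(r)}+n^2\ell^{O(1)}\log(1/\varepsilon)$, and its depth is $\ell^{O(r)}+\ell^{O(1)}\log(1/\varepsilon)$.*

The strength of (1) depends on the input.

- If $L$ is an M-matrix and $b\ge0$, then (1) reads $|\hat x-x|\le\varepsilon x$. This covers the LU factors of M-matrices and nonnegative path sums in topologically ordered acyclic graphs.
- If $L$ is row diagonally dominant, with arbitrary signs, then (1) gives $\|\hat x-x\|_\infty\le2n\varepsilon\|x\|_\infty$.
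- In general, normwise relative accuracy requires $\log(1/\varepsilon)$ to exceed the logarithm of $\|M(L)^{-1}|b|\|_\infty/\|x\|_\infty$. When this ratio is exponentially large, we claim no improvement.

The main difficulty is that the entries of $M(L)^{-1}|b|$ may span exponentially many orders of magnitude. Once their sizes are known, a diagonal scaling makes the system diagonally dominant. To find them, we approximate about $K$ random rows and columns of the inverse, which give a lower and an upper bound for every unknown. Where the bounds are close, the unknown is settled. We show that the remaining unknowns can be found from overlapping systems of order $n/K$. This saving of a factor $K$ pays for computing the rows and columns by the same method.

## II. Preliminaries

### A. Execution Time Model

We count work and depth on a parallel random access machine with exact real $+,-,\times,\div$, comparisons, and uniform random numbers. We do not analyze rounding errors.

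For $p$ distributed processors we use the model of [1], in which the time is $\alpha S+\beta W+\gamma F$ for $S$ messages, $W$ words and $F$ operations along the critical path. Hashing and butterfly routing [6, 7] simulate an algorithm of work $\mathcal W$ and depth $\mathcal D$ with $S=\mathcal D$ and $F=W=\mathcal W/p+\mathcal D$, up to polylogarithmic factors and with high probability.

A computation on a system of order $m\le n$ is *cheap* if it has work $m^2\ell^{O(1)}$ and depth $\ell^{O(1)}$. "With high probability" (w.h.p.) means with failure probability $2^{-\ell+o(\ell)}$. We freely use that $\ell$ is large and that $\log n\le\sqrt\ell$.

### B. Notation

Logarithms have base 2, and inequalities between vectors are entrywise. For $y>0$, let $\|e\|_y=\max_v|e(v)|/y(v)$. An *estimate* of a vector $x\ge0$ is any $x'$ with $x\le x'\le2x$.

Dividing each row by its diagonal entry gives $L=I-Q$. Put $A=|Q|$ and $G=(I-A)^{-1}$. Until Section VII, our task is to estimate $x=Gb$ for $b\ge0$. For an index set $C$, let $G^C=(I-A[C,C])^{-1}$, padded with zeros.

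A *path* is a sequence $u_0<\dots<u_j$ with positive weight $\prod_iA(u_i,u_{i-1})$. The entry $G^C(v,u)$ is the total weight of the paths from $u$ to $v$ inside $C$. Counting the paths through a given index shows that
$$G(w,v)G(v,u)\le G(w,u),\quad G(v,u)x(u)\le x(v),\quad Ax\le x,\quad Gx\le mx. \tag{2}$$

A *potential* is a vector $y>0$ with $G(w,u)y(u)\le y(w)$ for all $u,w$. It defines distances
$$d_C(u,w)=\log\frac{y(w)}{G^C(w,u)\,y(u)}\in[0,\infty],\qquad u,w\in C.$$
These satisfy $d_C(u,u)=0$ and, by (2) applied to $A[C,C]$, the triangle inequality.

Section VII checks that every positive number whose logarithm we need has $|\log|\le2^{O(\ell)}$. The integer part of such a logarithm takes $O(\ell)$ operations, by repeated squaring and binary search.

### C. Previous Work

*1) Triangular solves.* Sameh and Brent [3] analyze solvers of depth $O(\log^2n)$ and cubic work. Inverting $d$ diagonal blocks gives depth about $d$ and work $n^2+n^{\omega+o(1)}/d^{\omega-1}$, where $\omega$ is the exponent of matrix multiplication (see [1, 4]). With the recently announced bound $\omega\le9/4$ [5], this is $n^{9/4+o(1)}$ work at polylogarithmic depth, or $n^{1/5+o(1)}$ depth at quadratic work. These methods are exact. We know of no better published bounds for the guarantee (1).

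*2) M-matrices.* The fast solvers of [9, 10] give normwise guarantees. Their cost depends on the logarithm of a condition number, and that logarithm can be of order $n$ here. The parallel scaling algorithm of [11] concerns symmetric M-matrices. Sequential entrywise solvers are given in [12] for diagonally dominant M-matrices and, in almost linear time, in [13] for symmetric ones. The latter also uses overlapping covers to predict the sizes of the unknowns.

*3) Reachability.* An estimate of $Gb$ determines reachability in an ordered acyclic graph. For reachability in dense graphs, [14] obtains depth $n^{(\omega-2)/(2\omega-2)+o(1)}$ with nearly quadratic work. The polylogarithmic-depth algorithm of [15] uses about $n^\omega$ work on such graphs.

*4) Techniques we borrow.* Lemma 1 combines the squaring identity of Peng and Spielman [16] with sequential Monte Carlo [17]. Lemma 2 adapts the shift continuation of [10]. Random pivots are standard in parallel reachability [18, 19], and our two-sided bounds are the landmark bounds of [20]. The peeling in Section VI resembles that of [15]. Section V uses distances to random sets [21, 22] and shifted grids [23]. The central new step is the sparsity property (4), together with its use for sums over paths.

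## III. Solvers for Scaled Systems

### A. Diagonally Dominant Systems

**Lemma 1.** *Let $Q$ be strictly lower triangular of order $m$, and let $y>0$ be given with $|Q|y\le y$. One can cheaply sample matrices $Q_0,\dots,Q_{J-1}$, where $J=\lceil\log m\rceil$, such that $Z=(I+Q_{J-1})\cdots(I+Q_0)$ has the following property. For each fixed $e$, w.h.p.*
$$\|e-Z(I-Q)e\|_y\le\tfrac12\|e\|_y .$$

Consequently, $j$ steps of iterative refinement, each with a fresh $Z$, solve a system in $I-Q$ with relative error $2^{-j}$ in $\|\cdot\|_y$.

*Proof.* After a diagonal similarity, assume $y=\mathbf1$. Let $Q_0=Q$. Row $i$ of $Q_{j+1}$ is the average of $N=m\ell^3$ independent samples. A sample picks $v$ with probability $|Q_j(i,v)|$, then $u$ with probability $|Q_j(v,u)|$. It equals the $u$-th unit row times the sign of $Q_j(i,v)Q_j(v,u)$. With the leftover probability it equals zero. Prefix sums, binary search and sorting make this construction cheap.

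Given $Q_j$, we have $\mathbb E\,Q_{j+1}=Q_j^2$ and $\|Q_{j+1}\|_\infty\le1$. Also $Q_j(i,u)=0$ unless $i-u\ge2^j$, so $Q_J=0$. Define $e_0=e$ and
$$(I-Q_{j+1})e_{j+1}=(I+Q_j)(I-Q_j)e_j .$$
Then $e_J=Z(I-Q)e$. With $G'=(I-Q_{j+1})^{-1}$,
$$e_{j+1}-e_j=G'(Q_{j+1}-Q_j^2)e_j .$$

Induction on $v$ gives $|G'(v,i)|\le1$. Moreover, $G'(v,i)$ depends only on rows $i+1,\dots,v$ of $Q_{j+1}$. Condition on $Q_0,\dots,Q_j$ and reveal the samples in decreasing order of rows. Each entry of $e_{j+1}-e_j$ is then a martingale with at most $mN$ increments, each bounded by $2\|e_j\|_\infty/N$.

By Azuma's inequality, the magnitude of that entry exceeds $\|e_j\|_\infty/(4J)$ with probability at most $2\exp(-\ell^3/(128J^2))\le2^{-\ell}$. Hence w.h.p. $\|e_J-e\|_\infty\le(\exp(1/4)-1)\|e\|_\infty\le\|e\|_\infty/2$. ∎

### B. Scaling from a Rough Solution

**Lemma 2.** *Let $b\ge0$ and $x=Gb>0$. Suppose $z$ is given with $x\le z\le2^Ex$, where $1\le E\le\ell^{O(1)}$. Then w.h.p. one can cheaply compute $y$ and $x'$ with*
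$$Ay\le y,\qquad x\le y\le9m2^Ex,\qquad x\le x'\le\tfrac65x .$$

*Proof.* Scale so that $z=\mathbf1$. Then $2^{-E}\mathbf1\le x\le\mathbf1$, and (2) gives $A\mathbf1\le2^E\mathbf1$.

For $a>0$ let $M_a=(1+a)I-A$. Call $y$ an *$a$-certificate* if $\mathbf1\le M_ay\le3\cdot\mathbf1$. Since $(1+a)^{-1}I\le M_a^{-1}\le G$, a certificate satisfies
$$(1+a)^{-1}\mathbf1\le y\le3m2^Ex,\qquad Ay\le(1+a)y .$$
For $a=2^{E+1}$, the vector $2(1+a)^{-1}\mathbf1$ is a certificate.

Suppose we have an $a$-certificate $y$ with $a\le2^{E+1}$. The norms $\|\cdot\|_y$, $\|\cdot\|_x$ and $\|\cdot\|_\infty$ agree within a factor $2^{O(E+\ell)}$. Lemma 1 therefore lets us cheaply apply $M_a^{-1}$ with relative error $1/8$ in $\|\cdot\|_x$.

Use this operation for iterative refinement of $M_{a/2}y'=2\cdot\mathbf1$. The exact iteration matrix is $(a/2)M_a^{-1}$. Its $x$-norm is at most $1/2$, because $M_ax\ge ax$. Each inexact step thus contracts the error by at least the factor $\frac12+\frac18\cdot\frac32=\frac{11}{16}$. After $O(E+\ell)$ steps all residual entries have magnitude at most 1, so we have an $a/2$-certificate.

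Repeat until $a\le1/m$, then multiply entry $v$ of the certificate by $(1+a)^v$. Since $A$ is strictly lower triangular, the result satisfies $Ay\le y$ and $x\le y\le9m2^Ex$. Finally, Lemma 1 gives $x$ with entrywise error at most $x/11$. Multiplying by $11/10$ gives $x'$. ∎

It is therefore enough to find $x$ within a factor $2^{\ell^{O(1)}}$.

## IV. Sweeps over Overlapping Blocks

A *cover* is a family of index sets, called blocks, which need not be contiguous. Its *overlap* $\nu$ is the largest number of blocks containing one index. A path is *$h$-covered* if it splits into at most $h$ consecutive pieces, each contained in a block. A *sweep* is the update
$$z\leftarrow z+\sum_{C}\big(\text{an estimate of }G^CAz\big),$$
with all blocks treated in parallel. These estimates will be our recursive calls. In Lemmas 3, 6 and 7 we assume that they are correct.

**Lemma 3.** *Let $x=Gb$ with $b\ge0$, and start from $0\le z_0\le x$. After $h$ sweeps, $z\le(1+2\nu m)^hx$. Also, $z(v)$ is at least the sum of $z_0(u_0)\cdot\mathrm{weight}(u_0,\dots,u_j)$ over all paths ending in $v$ whose tail $u_1,\dots,u_j$ is empty or $h$-covered.*

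*Proof.* If $z\le\kappa x$, then $G^CAz\le\kappa mx$ by (2), which gives the upper bound.

For the lower bound, use induction on $h$. Paths with an empty or $(h-1)$-covered tail are already counted in $z$. For any other path, remove the last piece, which lies in some block $C$. The remainder is counted in $z$, so the whole path contributes a distinct term to $G^CAz$. ∎

Give a path starting at $u_0$ the *mass* $b(u_0)\cdot\mathrm{weight}$. The paths ending in $v$ then have total mass $x(v)$. Let $\mathcal H$ be a family of $\ell^{O(1)}$ index sets. A path of positive mass is *tight* for $\mathcal H$ if every subpath from $u$ to $w$ that lies in some $H\in\mathcal H$ satisfies
$$G^H(w,u)\,x(u)\ge2^{-\ell}x(w).$$

**Lemma 4.** *The tight paths ending in $v$ have mass at least $x(v)/2$.*

*Proof.* If $(H,u,w)$ violates the inequality, the paths with such a subpath have mass $x(u)G^H(w,u)G(v,w)$. By (2), this is at most $2^{-\ell}x(v)$. There are at most $m^2|\mathcal H|\le2^{\ell-1}$ triples. ∎

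A function $\varphi$ on a path is *$\eta$-monotone* if $\varphi(w)\le\varphi(u)+\eta$ whenever $u$ precedes $w$, or if this holds for the reversed path.

**Lemma 5.** *Given $q$ such functions with values in $[0,\rho]$, the path splits into at most $1+q\rho/\eta$ pieces on which each function varies by at most $2\eta$.*

*Proof.* The running minimum $\varphi^*$, taken in the appropriate direction, is monotone and satisfies $\varphi^*\le\varphi\le\varphi^*+\eta$. Cut whenever one of the values $\lfloor\varphi^*/\eta\rfloor$ changes. ∎

## V. Block Selection for Sparse Inverses

We now construct a cover by small blocks when each column of the scaled inverse has few large entries. Their positions are not known to the algorithm.

**Lemma 6.** *Let $y$ be a potential, and let $\tilde y$ be given with $y\le\tilde y\le4y$. Let $\rho\ge\ell^{16}$ and $\eta=\rho/\ell^4$. Suppose each $u\in H$ has at most $\sigma$ indices $w\in H$ with $d_H(u,w)\le\rho$. Call a path in $H$ flat if $d_H(u,w)\le\eta$ whenever $u$ precedes $w$.*

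*Then w.h.p. one can compute a cover with block size at most $2\sigma$ and overlap at most $\ell^2+1$ for which every flat path is $(\ell^6+1)$-covered. The computation is cheap apart from $\ell^{O(1)}$ sweeps over covers with the same size and overlap bounds.*

*Proof.* Halve $H$ recursively in index order and construct covers from the bottom up. A singleton is its own cover. Consider an interval $V$ of $H$ whose halves have covers. On $V$ we have $d_V=d_H$, which we abbreviate to $d$. In the union of the two covers, every flat path in $V$ is $2(\ell^6+1)$-covered. We use this union to build a new cover without the factor 2.

Draw $q=\ell^2$ independent sets $P_i\subseteq V$. For each one, choose $j$ uniformly from $1,\dots,\lceil\log m\rceil+1$ and include each index independently with probability $2^{-j}$. Put
$$f_i(v)=\min\{\rho,\ d(P_i,v)\},\qquad d(P_i,v)=\min_{u\in P_i}d(u,v).$$

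**Computing the coordinates.** On $A[V,V]$, perform $\ell^{11}$ sweeps with the union cover, starting from the restriction $z_0$ of $\tilde y$ to $P_i$. Lemma 3 with $b=z_0$ gives
$$z(v)\le(1+2\nu m)^{\ell^{11}}\,4m\,y(v)\,2^{-d(P_i,v)}.$$

Now suppose $u\in P_i$ and $d(u,v)=d(P_i,v)\le\rho$. Apply Lemma 4 on $V$, with $b$ the $u$-th unit vector and $\mathcal H=\{V\}$. On a tight path to $v$, the function $\varphi=d(u,\cdot)$ satisfies
$$0\le d(w,w')\le\varphi(w')-\varphi(w)+\ell\qquad(w\text{ before }w').$$
So $\varphi$ is $\eta/3$-monotone with values in $[0,2\rho]$. By Lemma 5 the path splits into at most $7\ell^4$ pieces on which $d(w,w')\le2\eta/3+\ell\le\eta$. These pieces are flat, so the path is $\ell^{11}$-covered. Lemmas 3 and 4 now give $z(v)\ge y(v)2^{-d(P_i,v)}/2$.

The two bounds show that $\tilde f_i=\min\{\rho,\lfloor\log(\tilde y/z)\rfloor\}$ differs from $f_i$ by at most $\ell^{12}\le\eta$.

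**The new cover.** Take $q+1$ grids in $\mathbb R^q$ with cell width $\xi=\rho/\ell$. Shift the $j$-th grid by $j\xi/(q+1)$ in every coordinate. A block consists of all $v$ whose vectors $(\tilde f_i(v))_i$ lie in one cell of one grid. Sorting finds the blocks, and the overlap is $q+1$.

On a flat path each $f_i$ is $\eta$-monotone, by the triangle inequality. Lemma 5 gives at most $1+\ell^6$ pieces on which every $\tilde f_i$ varies by at most $4\eta<\xi/(q+1)$. For a given piece, each coordinate crosses a wall of at most one grid. Since there are $q+1$ grids, one of them contains the piece in a single cell.

**Block size.** Indices $v,v'$ in a common block have $|f_i(v)-f_i(v')|\le2\xi$ for all $i$. Let $N_\tau(v)=\{u\in V:d(u,v)\le\tau\}$. For each $v$ there is a $\tau\in[0,4\xi\log m]$ with
$$|N_{\tau+4\xi}(v)|\le2a,\qquad a=|N_\tau(v)|\ge1,$$
since otherwise these sets would outgrow $V$. Note that $\tau+4\xi<\rho$.

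Suppose $|N_\tau(v)\cap N_{\tau+2\xi}(v')|<a/2$. There are two cases.

- If $|N_{\tau+2\xi}(v')|\le3a$, consider the event that $P_i$ meets $N_\tau(v)$ and misses $N_{\tau+2\xi}(v')$.
- Otherwise, consider the event that $P_i$ meets $N_{\tau+2\xi}(v')$ and misses $N_{\tau+4\xi}(v)$.

Either event forces $|f_i(v)-f_i(v')|>2\xi$. Each asks $P_i$ to meet a set of size at least $a/2$ and miss a disjoint set of size at most $3a$. This has constant probability when the sampling rate lies in $[1/(4a),1/(2a)]$, so it has probability $\Omega(1/\sqrt\ell)$ overall. W.h.p. it occurs for one of the $\ell^2$ sets.

Thus w.h.p. every $v'$ sharing a block with $v$ is within distance $\rho$ from at least $a/2$ members of $N_\tau(v)$. Each member accounts for at most $\sigma$ indices $v'$, so there are at most $2\sigma$ of them.

All intervals of one level are treated together, which gives the stated cost. ∎

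## VI. Recursive Triangular Solver

### A. Solving with Sampled Rows and Columns of the Inverse

Fix an integer $s\ge\ell$. Draw independent sets $T_0,T_1,\dots,T_{2\ell}$. Each index belongs to $T_0$ with probability $\ell/s$ and to each later set with probability $1/(8s)$, independently. We call the members of these sets *anchors*.

**Lemma 7.** *Fix $b\ge0$ and a table of estimates of all rows and columns of $G$, independently of the anchors. Reading only the anchors' rows and columns from the table, one can w.h.p. compute $x'$ with $Gb\le x'\le\frac43Gb$. The computation is cheap apart from $\ell^{O(1)}$ sweeps with block size at most $16s\ell$ and overlap $\ell^{O(1)}$.*

*Proof.* First assume $b>0$, and let $x=Gb$. Since $G(v,u)\le(1+\max A)^m$, the number
$$\Lambda=2+1/\min b+(1+\|b\|_1)(1+\max A)^m$$
bounds all entries of $G$, $x$ and $1/x$. Define
$$x^-(v)=\max\Big\{\Lambda^{v-m-1},\ \max_{t\in T_0}G(v,t)x(t)\Big\},\qquad
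x^+(v)=\min\Big\{\Lambda^{v},\ \min_{t\in T_0}\frac{x(t)}{G(t,v)}\Big\}.$$
By (2), both vectors are potentials and $x^-\le x\le x^+$. Put
$$\lambda=\log(x/x^-),\qquad\mu=\log(x^+/x),\qquad\delta=\lambda+\mu\le(m+1)\log\Lambda .$$
Let $c$ and $d$ be the distances on the full index set defined by the potentials $x$ and $x^-$, respectively. Then
$$c(u,w)=d(u,w)+\lambda(w)-\lambda(u). \tag{3}$$

Multiplying an anchor's row by $b$ estimates $x(t)$. Hence we can cheaply compute $\tilde x^-$ with $x^-\le\tilde x^-\le4x^-$, and $x^+$ within a factor 2. We also obtain $\delta(v)$, and $d(u,t)$ for every anchor $t$, with additive error at most 4. Tildes below denote these computed values. The algorithm does not know $\lambda$ or $\mu$ separately.

---

**Anchored-Solve**$(A,b)$, with $\Delta_0=\ell^{17}$

1. For each scale $\Delta=2^i\Delta_0\le(m+1)\lceil\log\Lambda\rceil$, $i\ge0$, set $\rho=\Delta/8$ and $Y_1=\{v:\tilde\delta(v)\ge3\Delta/2\}$.
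2. At each scale, for $j=1,\dots,2\ell$, let $g_j(u)=\min\{d(u,t):t\in T_j\cap Y_j\}$ and set
$$H_j=\{u\in Y_j:\tilde g_j(u)>5\rho/4\},\qquad Y_{j+1}=\{u\in Y_j:\tilde g_j(u)\le7\rho/4\}.$$
3. Apply Lemma 6 to every $H_j$ at every scale, with potential $x^-$ and $\sigma=8s\ell$.
4. Starting from $z_0=\max\{b,\tilde x^-/4\}$, perform $\ell^{O(1)}$ sweeps with the union of these covers.
5. Apply Lemma 2 to $2^{5\Delta_0+3}z$.

---

There are $O(\ell)$ scales, so the cost is as stated once Step 3 is justified.

**Sparsity where the gap is large.** By definition, $\lambda(w)\le c(t,w)$ and $\mu(u)\le c(u,t)$ for all $t\in T_0$. The distance $c$ does not depend on the anchors. If $m\ge s$, then w.h.p. $T_0$ contains one of the $s$ indices nearest to each index, in each direction. Therefore, for all $u$ and $w$,
$$|\{u':c(u',w)<\lambda(w)\}|\le s,\qquad|\{w':c(u,w')<\mu(u)\}|\le s .$$
For $m<s$ these bounds are trivial.

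Fix a scale. Every $v\in Y_1$ has $\delta(v)\ge\Delta$. Let $R=\{v\in Y_1:\lambda(v)\ge\Delta/2\}$, and call a pair $(u,w)\in Y_1^2$ *near* if $d(u,w)\le\Delta/4$. For a near pair, (3) gives
$$u\in R\ \Rightarrow\ c(u,w)<\lambda(w),\qquad
w\notin R\ \Rightarrow\ c(u,w)<\Delta-\lambda(u)\le\mu(u).$$
Consequently,
$$\begin{gathered}\text{each }w\text{ is in at most }s\text{ near pairs }(u,w)\text{ with }u\in R,\\
\text{each }u\text{ is in at most }s\text{ near pairs }(u,w)\text{ with }w\notin R.\end{gathered} \tag{4}$$

**Step 2 exhausts $Y_1$.** The set $T_j$ is independent of $Y_j$ and $R$. An index $u$ enters $Y_{j+1}$ only if it forms a near pair $(u,t)$ with some $t\in T_j\cap Y_j$. By (4), there are at most $2s|Y_j\cap R|$ near pairs from $Y_j\cap R$ into $Y_j$. So the conditional expectation of $|Y_{j+1}\cap R|$ is at most $|Y_j\cap R|/4$, and w.h.p. $Y_{\ell+1}\cap R=\emptyset$.

From then on, (4) bounds the conditional expectation of $|Y_{j+1}|$ by $|Y_j|/8$. Hence w.h.p. $Y_{2\ell+1}=\emptyset$.

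**Lemma 6 applies.** If $u$ has more than $8s\ell$ indices $w\in Y_j$ with $d(u,w)\le\rho$, then w.h.p. one of them lies in $T_j$. In that case $u\notin H_j$. Since $d_{H_j}\ge d$, the hypothesis of Lemma 6 holds.

**Tight paths are covered.** Call $v$ *settled* if $\delta(v)<5\Delta_0$. Let $\mathcal H$ consist of the full index set and all the sets $H_j$. Take a tight path and consider its part after the last settled index, or the whole path if none is settled. We show that this part is $\ell^{O(1)}$-covered.

If $u$ precedes $w$, tightness gives $c(u,w)\le\ell$. Since $x^-$ and $x^+$ are potentials,
$$\lambda(w)\le\lambda(u)+\ell,\qquad\mu(u)\le\mu(w)+\ell .$$
Let $\lambda^*$ be the running minimum of $\lambda$ from the start, and $\mu^*$ that of $\mu$ from the end. They lie within $\ell$ below $\lambda$ and $\mu$. The first is nonincreasing and the second is nondecreasing. So $\max\{\lambda^*,\mu^*\}$ is nonincreasing and then nondecreasing, and it is at least $\delta/2-\ell\ge2\Delta_0$.

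We cut the path in three stages.

1. Cut it into $O(\ell)$ stretches, each with a scale $\Delta$ such that $2\Delta\le\max\{\lambda^*,\mu^*\}<4\Delta$. On such a stretch $\delta\ge2\Delta$, so it lies in $Y_1$ for that scale. Also $0\le\lambda\le5\Delta$.

2. Let $\eta=\rho/\ell^4$. Lemma 5 cuts the stretch into $O(\ell^4)$ pieces on which $\lambda$ varies by at most $2\eta/3$. By (3), $d(u,w)\le\ell+2\eta/3\le\eta$ whenever $u$ precedes $w$ in a piece.

3. Suppose a piece lies in $Y_j$, and let $w$ be its last index with $g_j(w)\le3\rho/2$. Everything after $w$ lies in $H_j$, as does the whole piece if there is no such $w$. Every $u$ up to $w$ has $g_j(u)\le3\rho/2+\eta$, so this prefix lies in $Y_{j+1}$. Repeating this splits the piece into at most $2\ell$ parts, each inside some $H_j$.

On a part inside $H_j$, tightness for $H_j$ gives $d_{H_j}(u,w)\le\ell+\lambda(u)-\lambda(w)\le\eta$. The part is therefore flat, and Lemma 6 covers it with $\ell^6+1$ pieces. In total there are $O(\ell^{12})$ pieces, and Step 4 uses this many sweeps.

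**Accuracy.** We have $b\le z_0\le x$. At a settled index $u$ we also have $z_0(u)\ge2^{-5\Delta_0-2}x(u)$.

Group the tight paths ending in $v$ by their portion starting at the last settled index $u$. All possible prefixes ending in $u$ have total mass $x(u)$. Paths with no settled index are accounted for by $z_0\ge b$. Lemmas 3 and 4 thus give
$$2^{-5\Delta_0-3}x\le z\le2^{\ell^{O(1)}}x .$$
Step 5 returns $x'$ with $x\le x'\le\frac65x$.

**Zeros in $b$.** If $b=0$, return 0. Otherwise let $a_0$ be the minimum of 1 and the positive entries of $A$, and let $\zeta$ be $a_0^m$ times the least positive entry of $b$. Every nonzero entry of $x$ is at least $\zeta$.

Add $\zeta/(10m(1+\max A)^m)$ to every entry of $b$. This raises each entry of $x$ by at most $\zeta/10$. Solve the new system and replace outputs below $\zeta$ by zero. The result has the correct zeros and lies between $x$ and $\frac65\cdot\frac{11}{10}x\le\frac43x$. ∎

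### B. Computing the Sampled Rows and Columns

Lemma 7 needs rows and columns of the inverse, which are themselves solutions of triangular systems. We obtain them from the two halves of the matrix. Let $K=\lceil n^{1/r}\rceil$.

---

**Estimate**$(A,b)$, for a system of order $m$

1. If $m\le16K\ell^2$, compute $G$ by recursive triangular inversion and return $Gb$.
2. Set $s=\lfloor m/(16K\ell)\rfloor$. Halve the index range recursively. Draw independent anchors for every interval $V$ of this tree, using the same $s$ throughout.
3. From the leaves upward, estimate the row and column of $G^V$ at every anchor of $V$. For a column, apply Anchored-Solve to the first half of $V$, update the right hand side, and apply Anchored-Solve to the second half. For a row, do the same with the transpose in reversed order. At a leaf, $G^V=1$.
4. Return Anchored-Solve$(A,b)$, using the anchors of the root.

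Every block estimate inside a sweep is a recursive call to Estimate.

---

In Step 3 the two solves together overestimate by at most $(4/3)^2<2$. So the results are estimates, and errors do not accumulate up the tree.

We check the independence required by Lemma 7. For the analysis, imagine that Step 3 is carried out for every index of $V$, with separate random choices, and that any wrong result is replaced by the exact one. This table is correct and independent of the anchors of $V$. It agrees with the data the algorithm reads unless one of the calls actually made has failed. Each right hand side passed to $V$ is a unit vector, zero, the input $b$, or a vector computed from the sibling of $V$. It too is independent of the anchors of $V$.

## VII. Cost Analysis of the Solver

### A. Estimation Cost

**Range.** Suppose the nonzero data of a call have logarithms of magnitude at most $\Gamma\ge1$. Then $\zeta$, $\Lambda$, $x^\pm$ and the nonzero anchor data have logarithms of magnitude at most $(n\ell)^{O(1)}\Gamma$.

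The same holds in the sweeps. Lemma 3 bounds their entries from above, and each nonzero entry is at least a nonzero starting entry times the weight of a path. Recursive calls have order at most $16s\ell\le m/K$, so there are at most $r\le\sqrt\ell$ levels. All these logarithms are therefore bounded by $(n\ell)^{O(r)}\log(kU)=2^{O(\ell)}$, as assumed.

**Work.** By a Chernoff bound, each level of the interval tree has $O(m\ell/s)=O(K\ell^2)$ anchors w.h.p. So Estimate calls Anchored-Solve $K\ell^{O(1)}$ times. The blocks used in one such call have order at most $m/K$ and total order $m\ell^{O(1)}$. The sum of their squared orders is at most $m^2\ell^{O(1)}/K$.

Let $\psi(m)$ be the largest ratio of work to squared order among systems of order at most $m$. Then
$$\psi(m)\le K\ell^{O(1)}\Big(1+\frac{\psi(m/K)}K\Big)=\ell^{O(1)}\big(K+\psi(m/K)\big).$$
In the base case $\psi(m)=O(m)=O(K\ell^2)$. Hence $\psi(n)=K\ell^{O(r)}$, and the work is $n^{2+1/r}\ell^{O(r)}$. The factor $K$ enters additively at each level, which is what keeps the work almost quadratic.

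**Depth.** All anchors of one tree level are handled in parallel, and the base case has depth $O(\log^2m)$. Thus $\mathcal D(m)\le\ell^{O(1)}(1+\mathcal D(m/K))$, and $\mathcal D(n)=\ell^{O(r)}$.

### B. Total Cost

*Proof of Theorem 1.* We treat $k$ right hand sides at once. Divide the rows of $L$ and $B$ by the diagonal of $L$, which leaves $M(L)^{-1}|B|$ unchanged. Estimate
$$\bar x=G|B|\mathbf1=M(L)^{-1}|B|\mathbf1 .$$
Since $|X|\le G|B|$, the rows of $X$ with $\bar x(i)=0$ vanish. The estimate identifies these indices, and we delete them.

Lemma 2 with $E=1$ gives $y$ with $|Q|y\le y$ and $\bar x\le y\le18n\bar x$. Every column of $X$ has $y$-norm at most 1. After $\lceil\log(18n/\varepsilon)\rceil$ refinement steps with Lemma 1,
$$|\hat X(i,j)-X(i,j)|\le\varepsilon\,\big(M(L)^{-1}|B|\mathbf1\big)(i)\qquad\text{for all }i,j. \tag{5}$$
For $k=1$ this is (1), and each refinement step is cheap.

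We stop the algorithm if it exceeds its cost bound. It relies on $2^{O(\sqrt\ell\log\ell)}$ events, each holding w.h.p., so it fails with probability at most $2^{-\ell/2}$. ∎

### C. Communication Cost

**Theorem 2.** *Let $k/p\le n\le k\sqrt p$ and $p\le n^2$. Under the assumptions of Theorem 1, an $\hat X$ satisfying the row-wise bound (5) can be computed on $p$ processors, with probability $1-O(2^{-\ell/2})$, at cost*
$$S=\Phi,\qquad W=\Phi\Big(\Big(\frac{n^2k}p\Big)^{2/3}+\frac{n^{2+1/r}}p\Big),\qquad F=\Phi\,\frac{n^2k+n^{2+1/r}}p,$$
*where $\Phi=\ell^{O(r)}\log(1/\varepsilon)$.*

*Proof.* Compute $y$ and the matrices $Q_j$ by the simulation of Section II-A. Each refinement step then consists of $O(\log n)$ products of an $n\times n$ matrix with an $n\times k$ matrix. In the stated range, one product costs $O(\log p)$ messages, $O((n^2k/p)^{2/3})$ words and $O(n^2k/p)$ operations [8]. Redistributing its operands moves $(n^2+nk)/p\le2(n^2k/p)^{2/3}$ words per processor, up to logarithmic factors. ∎

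## VIII. Parameter Tuning

In this section we assume that $\log k$, $\log\log U$ and $\log(1/\varepsilon)$ are $(\log n)^{O(1)}$.

**Minimizing latency.** For fixed $r$, the latency in Theorem 2 is polylogarithmic. If also $k\ge n^{1/r}$ and $k\sqrt p\ge n^{1+3/(2r)}$, the terms containing $n^{2+1/r}$ are dominated. The bandwidth and flop costs then match those of [1] up to polylogarithmic factors, and the latency no longer contains $\sqrt{n/k}$.

**Minimizing work.** We can also use Theorem 1 in place of the block inversions of [1].

**Theorem 3.** *Under the assumptions of this section, all $k$ columns can be computed to accuracy (1), with probability $1-o(1)$, using $(1+o(1))n^2k$ real operations and depth $2^{O(\sqrt{\log n\log\log n})}$.*

*Proof.* Take $r=\lceil\sqrt{\log n/\log\log n}\rceil$. Theorem 1 then solves each block system below, of order $m$, with work $m^2\Psi$ and depth $\Psi$, where $\Psi=2^{O(\sqrt{\log n\log\log n})}$. Perform block substitution with $d=\lceil\Psi\log n\rceil$ blocks. Solve with each diagonal block, for each column, to accuracy $\varepsilon'=\varepsilon/(4d)$. The updates cost at most $n^2k$ operations, the block solves cost $O(n^2k\Psi/d)=o(n^2k)$, and the depth is $O(d\Psi)$.

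Before each block solve, set right hand side entries of magnitude below $\varepsilon'U^{-2n}$ to zero. This keeps the parameter $\ell$ of the block solves polylogarithmic, even after cancellation.

Fix a column $b$ and let $\bar x=M(L)^{-1}|b|$. For block $j$, put
$$\bar b_j=|b_j|+\sum_{i<j}|L_{ji}|\bar x_i,\qquad\text{so that}\qquad M(L_{jj})^{-1}\bar b_j=\bar x_j .$$
The nonzero entries of $\bar b_j$ are at least $U^{-2n}$. With $\kappa=1+2\varepsilon'$, we claim that $|\hat x_j-x_j|\le(\kappa^j-1)\bar x_j$.

By induction, the computed right hand side has error at most $(\kappa^{j-1}-1)\bar b_j$ and magnitude at most $\kappa^{j-1}\bar b_j$. Zeroing its small entries changes it by at most $\varepsilon'\bar b_j$. The error in block $j$ is therefore at most
$$\big(\kappa^{j-1}-1+\varepsilon'+\varepsilon'\kappa^{j-1}\big)\bar x_j\le(\kappa^j-1)\bar x_j .$$
Finally, $\kappa^d-1\le\varepsilon$. ∎

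## IX. Conclusion

The table compares the methods for one right hand side, under the assumptions of Section VIII and with $r$ fixed.

| Method | Guarantee | Work | Depth |
|---|---|---|---|
| selective inversion [1] | exact | $O(n^2)$ | $n^{1/2+o(1)}$ |
| selective inversion with [5] | exact | $O(n^2)$ | $n^{1/5+o(1)}$ |
| full inversion with [5] | exact | $n^{9/4+o(1)}$ | polylogarithmic |
| Theorem 1 | (1), randomized | $n^{2+1/r}(\log n)^{O(1)}$ | polylogarithmic |
| Theorem 3 | (1), randomized | $(1+o(1))n^2$ | $n^{o(1)}$ |

At comparison-matrix accuracy, a triangular solve of very low depth does not require the work of a matrix multiplication. For M-matrices with nonnegative right hand sides, this holds with small relative error in every entry.

The powers of $\ell$ in our bounds are large, so the result is asymptotic. We leave open whether exact or backward stable solution of arbitrary triangular systems is possible at the same cost.

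## References

[1] T. Wicky, E. Solomonik, T. Hoefler. Communication-avoiding parallel algorithms for solving triangular systems of linear equations. IPDPS, 2017.

[2] N. J. Higham. Stability of parallel triangular system solvers. SIAM J. Sci. Comput. 16, 1995.

[3] A. H. Sameh, R. P. Brent. Solving triangular systems on a parallel computer. SIAM J. Numer. Anal. 14, 1977.

[4] V. Y. Pan, F. P. Preparata. Work-preserving speed-up of parallel matrix computations. SIAM J. Comput. 24, 1995.

[5] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[6] L. G. Valiant. A bridging model for parallel computation. Commun. ACM 33, 1990.

[7] A. G. Ranade. How to emulate shared memory. J. Comput. Syst. Sci. 42, 1991.

[8] J. Demmel et al. Communication-optimal parallel recursive rectangular matrix multiplication. IPDPS, 2013.

[9] M. B. Cohen et al. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. arXiv:1611.00755.

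[10] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron-Frobenius theory in nearly linear time. arXiv:1810.02348.

[11] C.-H. Liu, A. Sidford, T.-W. Tu. Near-optimal parallel M-matrix scaling. arXiv:2610.22302.

[12] M. Ghadiri, H.-A. Nguyen, J. Yang. Entrywise approximation for matrix inversion and linear systems. arXiv:2504.19054.

[13] A. Farfan, M. Ghadiri, J. Yang. Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570.

[14] V. Ashvinkumar, A. Bernstein, M. Probst Gutenberg, T. Saranurak. Parallel reachability and shortest paths on non-sparse digraphs. arXiv:2605.03892.

[15] S. Kogan, M. Parter. Õ(1)-depth parallel reachability faster than transitive closure. arXiv:2608.13231.

[16] R. Peng, D. A. Spielman. An efficient parallel solver for SDD linear systems. STOC, 2014.

[17] J. H. Halton. Sequential Monte Carlo. Proc. Cambridge Philos. Soc. 58, 1962.

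[18] J. D. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. SIAM J. Comput. 20, 1991.

[19] A. Jambulapati, Y. P. Liu, A. Sidford. Parallel reachability in almost linear work and square root depth. FOCS, 2019.

[20] A. V. Goldberg, C. Harrelson. Computing the shortest path: A* search meets graph theory. SODA, 2005.

[21] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. Israel J. Math. 52, 1985.

[22] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci. 55, 1997.

[23] T. M. Chan. Approximate nearest neighbor queries revisited. Discrete Comput. Geom. 20, 1998.
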